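# Privacy-Preserving Sampling and Worst-Case Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the number of rounds needed to sample an $n$-vertex Markov network so that no semi-honest coalition learns anything beyond its own values. Up to a factor $O(\log^3 n)$ in time and $O(n)$ in error, it is the time that the best local Markov chain needs to mix from its *worst* starting state. The upper bound assumes enhanced trapdoor permutations and lets message length and local computation depend arbitrarily on $n$; the lower bound is unconditional. We also give bounded-degree networks, including strictly positive ones, that can be sampled in $O(\log n)$ rounds but need $n^{\Omega(1)}$ rounds to be sampled privately.

## 1 Introduction

In this paper we ask how long it takes to sample a Markov network privately when any set of its vertices may collude. Suppose the members of a large contact network wish to draw one joint scenario of who is infected, with each member told only their own status. Gibbs sampling may produce such a scenario long before a message could cross the network. But if a whole district then pools its records, it may be able to replay everything that was computed within it, however well encrypted. Can the network remain fast and still prevent the district from learning anything beyond its own statuses?

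Kearns, Tan and Wortman [10] gave local versions of belief propagation and Gibbs sampling that are private against any single vertex. They close by asserting that their sampler also resists arbitrary coalitions. As stated it does not: a vertex and its distinguished neighbor hold both shares of every intermediate value of that vertex, and so can estimate its marginal.¹ Parter and Yogev [13] give an unconditional compiler for general distributed algorithms, again against a single vertex. Generic secure computation [7] resists all coalitions, but takes a number of rounds proportional to the diameter. Local sampling without privacy is studied in [3, 4]. We know of no earlier characterization of the round complexity of private sampling.

Our answer is that fast private sampling is equivalent to fast mixing *from every start*. If some local Markov chain mixes in time $T$ from every initial state, then under a standard cryptographic assumption the network can be sampled privately in $O(T\log^3 n)$ rounds. Conversely, from any $T$-round private sampler, whatever cryptography it uses, we extract a local chain that forgets its initial state in time $O(T\log^3 n)$. Each direction multiplies the error by $O(n)$, and on grids the logarithms disappear. We then show that this condition is strictly stronger than fast sampling. A three-dimensional network with constant positive potentials can be sampled in $O(\log n)$ rounds, yet privacy against $t$ colluders costs at least $t^{1/3}/2-O(\log n)$ rounds.

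Several of our tools come from elsewhere. Reconstructing the coins of a chain by running it backwards is the idea behind Fill's perfect sampler [6], and such reconstruction is known in cryptography as invertible sampling [9]. Sang et al. [14] use local reversibility to classify phases of matter, and their main example is our two-dimensional network. Our intermediate notion of extendibility adapts one that Kim, Kim and Ranard [11] and Hu et al. [8] use to prepare quantum states on lattices region by region. Our contribution is to show that privacy forces extendibility, that worst-case mixing implies it, and that it yields a private protocol on every graph.

Throughout, parties are semi-honest, the coalition is fixed in advance, and the graph is public. We count rounds and do not limit message length. Unlike those of [10], our secure computations involve whole balls of the graph. Running times are polynomial in the security parameter, but we bound their dependence on $n$ only where we say so.

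## 2 Background and Tools from Cryptography

### 2.1 Private Sampling on a Network

Let $G=(V,E)$ be a connected graph on $n\ge2$ vertices, each carrying a variable with finitely many values. For $S\subseteq V$, let $S^r$ be the set of vertices within distance $r$ of $S$, and let $x_S$ be the restriction of an assignment $x$ to $S$. Two random variables are *within $\epsilon$* if their laws have total variation distance at most $\epsilon$.

A Markov network $\psi$ assigns non-negative rational potentials to the cliques of $G$, and $\mu=\mu_\psi$ is the distribution proportional to their product. Each vertex knows the potentials of the cliques containing it, and $\psi_S$ denotes the potentials known to $S$. For $D\subseteq V$, let $w_D$ be the product of the potentials of the cliques meeting $D$. It depends only on $\psi_D$ and $x_{D^1}$, and

$$\mu(x)=w_D(x)\cdot(\text{a factor that does not depend on }x_D).\tag{1}$$

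The parties know that $\psi$ lies in a public finite family $\mathcal F$, which may have just one member.

A *protocol* proceeds in rounds, in each of which vertices send messages to their neighbors. Vertices have independent private coins and run in time polynomial in a security parameter $\kappa$. We fix $G$ and $\mathcal F$ and let $\kappa$ grow. In a $T$-round protocol, the output $Y_v$ of $v$ is a function of the potentials and coins in $\{v\}^T$. The *view* of a coalition consists of its potentials, its coins and the messages it receives.

**Definition 1** *A protocol is an* $\epsilon$-private sampler *for $\mathcal F$ if for every $K\subseteq V$ there is a polynomial-time randomized simulator $\mathrm{Sim}_K$ such that, for every $\psi\in\mathcal F$ and $X\sim\mu_\psi$, polynomial-size circuits distinguish*

$$(\mathrm{view}_K,\;Y)\qquad\text{from}\qquad(\mathrm{Sim}_K(\psi_K,X_K),\;X)$$

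*with advantage at most $\epsilon$ plus a negligible function of $\kappa$.*

Apart from the slack $\epsilon$, this is the standard definition for randomized functionalities [7]. Including all of $Y$ is what protects the values of the honest parties. The case $K=\emptyset$ says that the sample is correct.²

### 2.2 Secure Multiparty Function Computation

Our protocols use a single cryptographic tool.

**Theorem 1** *(See [1, 7]) If enhanced trapdoor permutations exist, then every deterministic polynomial-time multiparty functionality has a constant-round protocol that is private against every semi-honest coalition, even one that sees all messages.*

We apply it to the parties in a ball $\{w\}^\rho$, routing their messages through $w$ along shortest paths. Such a call takes $O(\rho)$ rounds. Calls whose inputs are fixed in advance can run simultaneously, and by the composition theorem [7] we may analyze them as if trusted parties performed them.

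It follows that a *deterministic* $T$-round algorithm, such as $T$ iterations of belief propagation, can be made private against all coalitions in $O(T)$ rounds: each output is computed by one call on the ball that determines it. The difficulty in sampling lies in the coins.

## 3 Privacy-Preserving Sampling and Mixing

We first describe the class of Markov chains that we consider. A *move* has a nonempty *write set* $D$ and a *window* $W\supseteq D^1$. It draws a uniform bit string $\zeta$ of fixed length, its *coin*, and replaces $x_D$ by some function $f(x_W,\psi_W,\zeta)$. It is defined on all assignments, including those of probability zero.

A *layer* is a set of moves none of which writes in the window of another. Its *width* is the largest diameter of its windows, measured in $G$. A *local chain* is a finite sequence of layers, and its *radius* $L$, our measure of time, is the sum of their widths.

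Attach the coin of each move to a vertex of its write set, and let $\xi_v$ collect the coins attached to $v$. Write $F(x,\xi)$ for the final state when the chain starts at $x$. By induction on layers, $F(x,\xi)_v$ depends only on the entries of $x$, $\xi$ and $\psi$ in $\{v\}^L$. We use three properties of a chain, the first two maximized over $\psi\in\mathcal F$.

- Its *drift* is the sum, over all moves, of the distance between $\mu$ and the result of applying that move alone to a sample from $\mu$.
- Its *mixing error* is the largest distance between $\mu$ and the law of $F(x,\xi)$, over all assignments $x$.
- It is *forgetful* if $F(x,\xi)$ does not depend on $x$.

The mixing error of a forgetful chain is at most its drift, since we may as well start it from $\mu$.

For example, when potentials are positive, a parallel step of Gibbs sampling resamples an independent set and is a layer of width at most 2. Its only drift comes from rounding probabilities, and can be made arbitrarily small.

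### 3.1 Time Reversal and the Privacy-Preserving Protocol

A coalition that contains a large ball will learn the coins used at its center. We show that it could have generated these coins itself, by running the chain backwards from its own outputs.

Fix $\psi$, and apply a single move to $Z\sim\mu$, obtaining $Z'$. By Equation (1), the conditional probability that $(Z_D,\zeta)=(y,z)$ given $Z'=x'$ is proportional to

$$w_D(y,x'_{D^1\setminus D})\cdot\mathbf 1\big[f\big((y,x'_{W\setminus D}),\psi_W,z\big)=x'_D\big].\tag{2}$$

The *reverse move* draws $(y,z)$ according to (2), or arbitrarily if (2) vanishes identically. It writes $y$ on $D$ and records $z$ as the coin. It has the same write set and window as the original move.

Number the moves $1,\dots,M$ layer by layer, and consider trajectories $(Z^0,\zeta_1,Z^1,\dots,\zeta_M,Z^M)$. Let $H_i$ be the law obtained by drawing $Z^i\sim\mu$, generating the earlier entries by reverse moves, and generating the later ones by forward moves. Under $H_{i-1}$, the conditional law of $(Z^{i-1},\zeta_i)$ given $Z^i$ is exactly that of the reverse move. Hence $H_{i-1}$ is produced by the same recipe as $H_i$, except that $Z^i$ is the result of applying move $i$ to a sample from $\mu$.

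Summing over $i$, the distance between $H_0$ and $H_M$ is at most the drift. Now $H_0$ is the forward run from $\mu$, while $H_M$ runs the reversed layers, which have the same widths as the original ones. We have proved the following.

**Lemma 1** *Consider a chain of radius $L$ and drift $\delta$, and let $Z\sim\mu$ be independent of $\xi$. Running the reverse moves from $X\sim\mu$ produces $(\hat Z,\hat\xi)$ such that $(\hat Z,\hat\xi,X)$ is within $\delta$ of $(Z,\xi,F(Z,\xi))$. For every $S\subseteq V$, the pair $(\hat Z_S,\hat\xi_S)$ is computed from $X_{S^L}$, $\psi_{S^L}$ and independent randomness.*

The protocol, which we call **PrivateChain**, uses a fixed public starting state $x^0$.

1. For every $v$, each $u\in\{v\}^L$ privately draws a uniform string $\xi_{v,u}$ of the same length as $\xi_v$. Define $\xi_v=\bigoplus_u\xi_{v,u}$.
2. For every $w$, the parties in $\{w\}^{2L}$ invoke Theorem 1 on their shares and potentials, giving $Y_w=F(x^0,\xi)_w$ to $w$ and nothing to the others.

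This takes $O(L)$ rounds. Suppose now that the run from $x^0$ usually ends in the same state as a stationary run with the same coins:

$$\Pr\big[F(x^0,\xi)\ne F(Z,\xi)\big]\le\eta\qquad\text{for all }\psi\in\mathcal F.\tag{3}$$

Fix a coalition $K$, and let $I=\{v:\{v\}^L\subseteq K\}$. With trusted parties performing step 2, the view of $K$ consists of $\psi_K$, its shares and $Y_K$. Given all of $\xi$, its shares are uniform subject only to having sum $\xi_v$ for each $v\in I$, because every other coin has an honest shareholder.

Since $I^L\subseteq K$, the simulator can compute $\hat\xi_I$ from $X_K$ and $\psi_K$. It then draws uniform shares consistent with $\hat\xi_I$. By Lemma 1 and (3), $(\hat\xi_I,X)$ is within $\delta+\eta$ of $(\xi_I,Y)$, and the same randomized map turns these pairs into the two pairs of Definition 1.

**Lemma 2** *Assume enhanced trapdoor permutations. If a chain of radius $L$ and drift $\delta$ satisfies (3), then* **PrivateChain** *is a $(\delta+\eta)$-private sampler with $O(L)$ rounds.*

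A forgetful chain satisfies (3) with $\eta=0$. A chain that merely mixes need not satisfy it usefully, since two runs can have the same law without ever meeting. The next two subsections close this gap and also give the converse.

### 3.2 Extending a Partial Sample

Suppose part of a sample is known, and we wish to extend it to a new set $A$ using only nearby information. We allow the extension to discard a margin of what it reads.

**Definition 2** *The family $\mathcal F$ is* $(r,\epsilon)$-extendible *if the following holds for all $A\subseteq V$ and $C\subseteq A^{2r}\setminus A$, with $B=V\setminus A^{2r}$. There is a randomized map $R$, reading only $x_{C^r}$ and $\psi_{A^{3r}}$ and returning an assignment to $A$, such that for every $\psi\in\mathcal F$ and $X\sim\mu_\psi$,*

$$(R(X),X_C,X_B)\quad\text{is within $\epsilon$ of}\quad(X_A,X_C,X_B).$$

We derive extendibility first from privacy and then from mixing. Both arguments use a simple fact. Let $(\omega_u)_{u\in V}$ be independent, let each $Y_v$ be a function of $\omega$ on $\{v\}^T$, and let $A$ and $B$ be at distance greater than $2T$. Compute $Y^*_A$ in the same way as $Y_A$, but with every $\omega_u$ outside $C^T$ replaced by an independent copy. Then

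$$(Y^*_A,Y_C,Y_B)\quad\text{has the same law as}\quad(Y_A,Y_C,Y_B).\tag{4}$$

Indeed, once $\omega_{C^T}$ is fixed, $Y_C$ is constant, while $Y_A$ and $Y_B$ depend on disjoint sets of the remaining variables.

**From privacy.** Consider an $\epsilon$-private sampler with $T\ge1$ rounds and coins $\omega$. Put $r=T$, and fix $A,B,C$ as in Definition 2. The coalition $K=C^T$ knows $\omega_K$, so $Y^*_A=g(\mathrm{view}_K)$ for an efficient randomized map $g$ that also reads $\psi_{A^T}$. Define

$$R(X)=g(\mathrm{Sim}_K(\psi_K,X_K)).$$

Since $K\subseteq A^{3T}$, this map reads only what Definition 2 permits.

The triples in question range over a fixed finite set, so every statistical test on them is efficient in $\kappa$. Privacy against $K$ therefore puts $(R(X),X_C,X_B)$ within $\epsilon+o(1)$ of $(Y^*_A,Y_C,Y_B)$. By (4) and privacy against the empty coalition, the latter is within $\epsilon+o(1)$ of $(X_A,X_C,X_B)$. As $\kappa$ grows, the maps $R$ are stochastic matrices of a fixed size, and any limit point has error at most $2\epsilon$ for all $\psi\in\mathcal F$.

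**From mixing.** Consider a chain of radius $L$ whose drift and mixing error are at most $\epsilon$. Put $r=2L$, and fix $A,B,C$ as in Definition 2. Let $Z\sim\mu$ be independent of $\xi$. Let $Z'$ agree with $Z$ on $(B\cup C)^L$ and with $x^0$ elsewhere, and set

$$Y=F(Z,\xi),\qquad Y'=F(Z',\xi).$$

Then $Y'=Y$ on $B\cup C$. The state $Z'$ may be very unlikely under $\mu$, or even impossible. But it is independent of $\xi$ and the chain mixes from every start, so $Y'$ is within $\epsilon$ of $\mu$.

Apply (4) to $Y'$ conditionally on $Z$, with $\omega=\xi$ and $T=L$. We obtain $Y^*_A$ such that $(Y^*_A,Y_C,Y_B)$ is within $\epsilon$ of $(X_A,X_C,X_B)$. As $A^L$ and $B^L$ are disjoint, $Z'_{A^L}$ is determined by $Z_{C^L}$. Hence $Y^*_A=g(Z_{C^L},\xi_{C^L})$ for a randomized map $g$ that also reads $\psi_{A^L}$. Define

$$R(X)=g(\hat Z_{C^L},\hat\xi_{C^L}).$$

By Lemma 1, $R$ reads $X$ only on $C^{2L}=C^r$, and $\psi$ only on $C^r\cup A^L\subseteq A^{3r}$. By the same lemma, $(R(X),X_C,X_B)$ is within $\epsilon$ of $(Y^*_A,Y_C,Y_B)$. Together the two arguments prove the following.

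**Lemma 3** *If $\mathcal F$ has an $\epsilon$-private sampler with $T\ge1$ rounds, it is $(T,2\epsilon)$-extendible. If it has a chain of radius $L$ with drift and mixing error at most $\epsilon$, it is $(2L,2\epsilon)$-extendible.*

### 3.3 From Extensions to a Forgetful Chain

Suppose $\mathcal F$ is $(r,\epsilon)$-extendible, with $r\ge1$ and $\epsilon>0$. We could build a sample by applying extension maps one after another, but we would have no way to simulate the discarded margins. We therefore turn each extension into a move that nearly preserves $\mu$ on the *whole* network, so that Lemma 1 applies.

Given nonempty $A$, and $C$ as in Definition 2, the *$(A,C)$-move* has write set $A^{2r}$ and window $A^{3r}$. It acts as follows.

1. Replace $x_A$ by $R(x)$, and leave $x_C$ unchanged.
2. Resample $J=A^{2r}\setminus(A\cup C)$ with probabilities proportional to $w_J$, given the current values outside $J$. If all these weights vanish, choose arbitrarily.

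If $x\sim\mu$, then after step 1 the values on $A\cup B\cup C=V\setminus J$ are within $\epsilon$ of their correct joint law. By (1), step 2 turns that correct law into $\mu$. So the move contributes at most $\epsilon$ to the drift. We implement the two steps with separate finite bit strings, long enough that rounding contributes at most a further $\epsilon$.

To schedule these moves we use a network decomposition [12], as Feng and Yin [4] do for non-private sampling. Let $c=\lfloor\log_2n\rfloor+1$ and $s=2(c+2)r$. We can partition $V$ into clusters of diameter at most $2s\log_2n$ and give each a color in $\{1,\dots,c\}$, so that distinct clusters of the same color are at distance greater than $s$.³

Let $P_j$ be the union of the clusters of color at most $j$, with $P_0=\emptyset$, and put

$$S_j=P_j^{(c-j)r},\qquad U_j=P_{j-1}^{(c-j)r}.$$

Note that $U_j^r=S_{j-1}$. Layer $j$ of our chain contains, for each cluster $Q$ of color $j$, the $(A_Q,C_Q)$-move with

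$$A_Q=Q^{(c-j)r},\qquad C_Q=(U_j\cap A_Q^{2r})\setminus A_Q.$$

The window of this move lies in $Q^{(c+2)r}$, so the windows in a layer are disjoint.

We claim that after layer $j$, the values on $S_j$ depend only on $\psi$ and the coins. This is vacuous for $j=0$. For $j\ge1$, the set $S_j$ is the union of $U_j$ and the sets $A_Q$ of color $j$.

- The new values on $A_Q$ are computed from a coin, the potentials, and the old values on $C_Q^r\subseteq U_j^r=S_{j-1}$.
- Any other vertex of $U_j$ lies either in some $C_Q$ or outside all write sets. It keeps its old value, and it belongs to $S_{j-1}$.

The claim follows by induction. Since $S_c=V$, the chain is forgetful.

There are at most $n$ moves, so the drift is at most $2n\epsilon$. Each layer has width at most $2s\log_2n+s$, so the radius is $O(r\log^3n)$. On a $d$-dimensional grid, with or without diagonal edges, we may instead take the clusters to be cubes of side $s$, colored by the parities of their positions. Then $c=2^d$, and the radius is $O(r)$ for fixed $d$.

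Applying this construction to either conclusion of Lemma 3 gives a forgetful chain of drift at most $4n\epsilon$, and Lemma 2 turns such a chain into a private sampler. This completes the proof of our main result.

**Theorem 2** *Let $\mathcal F$ be a finite family of Markov networks on a connected $n$-vertex graph, and let $T\ge1$ and $\epsilon>0$.*

*(a) If $\mathcal F$ has an $\epsilon$-private sampler with $T$ rounds, then it has a forgetful local chain of radius $O(T\log^3n)$ whose drift and mixing error are at most $4n\epsilon$.*

*(b) If $\mathcal F$ has a local chain of radius $T$ whose drift and mixing error are at most $\epsilon$, then, assuming enhanced trapdoor permutations, it has a $4n\epsilon$-private sampler with $O(T\log^3n)$ rounds. The protocol and its simulators run in time polynomial in $\kappa$, with no bound claimed in terms of $n$.*

*On grids of fixed dimension, both bounds improve to $O(T)$.*

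We note two consequences for Gibbs sampling itself.

**Gibbs Samplers That Mix:** Suppose the potentials are positive, and a fixed schedule of $r$ parallel Gibbs steps comes within $\epsilon$ of $\mu$ from every start. Part (b) then gives an $O(n\epsilon)$-private sampler with $O(r\log^3n)$ rounds. It does not matter how the mixing was proved. In particular, no coupling or strong spatial mixing property is needed.

**Polynomial-Time Protocols:** When the Gibbs sampler itself satisfies (3), Lemma 2 applies to it directly. Consider binary variables with positive potentials, and let an update output 1 when its $b$-bit coin, read as a number in $[0,1)$, is below the conditional probability of 1. The reverse move redraws the old value from the same conditional distribution, and draws a uniform coin consistent with the new value. So **PrivateChain** and its simulators run in time polynomial in $\kappa$, $b$, the number of updates and the size of the model.

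For instance, suppose Dobrushin's condition holds: for each variable, the largest changes in its conditional probability caused by flipping each other variable sum to at most a constant $\alpha<1$. Runs with conditional probabilities $p$ and $p'$ disagree after an update with probability at most $|p-p'|+2^{-b}$. By induction, after $k$ sweeps they disagree at any given variable with probability at most $\alpha^k+2^{-b}/(1-\alpha)$. On graphs of maximum degree $\Delta$ a sweep takes $\Delta+1$ layers, so we obtain a polynomial-time $\epsilon$-private sampler with $O(\Delta\log(n/\epsilon))$ rounds.

## 4 Networks on Which Privacy Is Slow

We now show that a fast sampler cannot always be made private. Let $V=\{0,\dots,m\}^d$, so that $n=(m+1)^d$, and join points at $\ell_\infty$ distance 1. A *link* is a pair $(v,v+e_i)$ of points of $V$, and it is owned by $v$. Each link carries a bit, and the variable at $v$ is the list of bits on the links it owns. Sums of bits are taken modulo 2.

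The *flux* of an assignment $a$ is the set of unit squares whose four links have odd sum. For rational $\lambda\in[0,1]$, with $0^0=1$, let

$$\mu(a)\propto\lambda^{|\mathrm{flux}(a)|}.\tag{5}$$

This is Wegner's lattice gauge theory [15]. It is a Markov network of bounded degree, since the owners of the links of a square form a clique. Its potentials are public, so the only secrets are the sampled values.

For $\phi:V\to\{0,1\}$, let $\nabla\phi$ give the link $(u,v)$ the bit $\phi(u)+\phi(v)$. Because the box is contractible, two assignments have the same flux exactly when they differ by some $\nabla\phi$.

We consider two cases: the *planar model*, with $d=2$ and $\lambda=0$, and the *positive model*, with $d=3$ and $0<\lambda\le1/2000$. Both exhibit what physicists call classical topological order [2, 14], and this is the source of the leak.

### 4.1 Sampling without Privacy

The planar model is sampled exactly in one round: each vertex draws a uniform bit $\phi(v)$, and the output is $\nabla\phi$. For the positive model we use the loss network method of Fernández, Ferrari and Garcia [5]. Local transformations of these distributions are also studied in [16]; we give a full argument because the attack needs some of its details.

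**Polymers.** Call a set of squares *closed* if it contains an even number of faces of every unit cube. By contractibility, the possible fluxes are exactly the closed sets. Two squares are *adjacent* if they are faces of a common cube, so each is adjacent to at most 10 others. A *polymer* is a nonempty connected closed set, and two polymers *conflict* if they overlap or contain adjacent squares. The components of the flux form a conflict-free family of polymers, with probability proportional to $\prod_\gamma\lambda^{|\gamma|}$.

For each polymer $\gamma$ we fix an assignment $a_\gamma$ with flux $\gamma$. If $|\gamma|\le k<m$, we can take $a_\gamma$ to vanish on all links farther than $k+1$ from any given corner of $\gamma$. To see this, note that the bounding box of $\gamma$ has sides at most $k$. Enlarge it by one in every direction in which $V$ allows, and call the displaced faces walls.

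The cochains on this box that vanish on the walls form a subcomplex of the cochain complex of the grid, and $\gamma$ is a 2-cocycle in it. The subcomplex is a tensor product of three complexes, each that of an interval relative to one or both ends. The first kind is acyclic, and the second has cohomology only in degree 1. By the Künneth formula the product has no cohomology in degree 2, so the required $a_\gamma$ exists. It can be found by linear algebra.

**Drawing the flux.** Let each polymer $\gamma$ be *proposed* at the times of a Poisson process of rate $\lambda^{|\gamma|}$ on the real line. Each proposal stays alive for an independent exponential time of mean 1. It is *accepted* if no accepted conflicting proposal is alive at its birth. This is well defined, since almost surely there are arbitrarily early times at which nothing is alive.

The accepted living polymers form a stationary irreducible Markov process, with birth rates $\lambda^{|\gamma|}$ and death rates 1. By detailed balance, the family $\Gamma$ present at time 0 has the law of the components of the flux. Hence, for an independent uniform $\phi$,

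$$a=\nabla\phi+\sum_{\gamma\in\Gamma}a_\gamma\quad\text{has law }\mu.\tag{6}$$

A *lineage* is a sequence of proposals in which the first is alive at time 0, and each later one conflicts with its predecessor and was already alive at that predecessor's birth. Whether a proposal alive at time 0 is accepted depends only on the proposals in its lineages. The expected number of lineages with polymers $\gamma_0,\dots,\gamma_j$ is $\prod_i\lambda^{|\gamma_i|}$, since each birth time contributes a factor $\int_0^\infty e^{-t}dt=1$.

By the standard bound for graphs of maximum degree 10, at most $(10e)^i$ connected sets of size $i$ contain a given square $q$. Therefore

$$\sum_{\gamma\ni q}|\gamma|(e\lambda)^{|\gamma|}\le\sum_{i\ge1}i\,(10e^2\lambda)^i\le\frac1{22}.$$

A polymer conflicting with $\gamma$ contains one of at most $11|\gamma|$ squares, so the sum of $|\gamma'|(e\lambda)^{|\gamma'|}$ over such polymers $\gamma'$ is at most $|\gamma|/2$. There are at most $3n$ squares. Summing over $\gamma_j,\dots,\gamma_0$ in turn, and then over $j$, the total of $\prod_i(e\lambda)^{|\gamma_i|}$ over all possible sequences is at most $(3n/22)\sum_{j\ge0}2^{-j}\le n$. Thus

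$$\Pr\Big[\text{some lineage has }\textstyle\sum_i|\gamma_i|>k\Big]\le ne^{-k}.\tag{7}$$

Let each polymer of size at most $k$ have its proposals generated by one of its corners. Each vertex gathers the proposals generated within distance $2k+1$, applies the acceptance rule to them alone, and evaluates (6) on its own links.

Outside the event in (7), every polymer that can affect those links lies within distance $k+1$, and its lineages lie within distance $2k+1$. So all vertices compute (6) correctly. This samples $\mu$ within $\epsilon$ in $O(\log(n/\epsilon))$ rounds.⁴

### 4.2 The Attack

We first remove the flux by a local rule. In the planar model, let $\tilde a=a$ and $\sigma=0$. In the positive model, let $k=\lceil\ln(10n)\rceil$ and $\sigma=k+2$, and let $\tilde a$ be $a$ plus the sum of $a_\gamma$ over the components $\gamma$ of $\mathrm{flux}(a)$ of size at most $k$. We may assume $k<m$, since otherwise the bound below is vacuous. In both models:

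- each bit of $\tilde a$ is determined by the variables within distance $\sigma$ of its owner;
- adding $\nabla\phi$ to $a$ adds $\nabla\phi$ to $\tilde a$;
- under $\mu$, $\tilde a$ has no flux with probability at least $9/10$, by (7) in the positive model.

Let $p=(0,0)$ and $p'=(m,m)$, with third coordinate 0 when $d=3$. Let $\ell_1$ and $\ell_2$ be the paths from $p$ to $p'$ along the edges of the box through $(0,m)$ and $(m,0)$ respectively. Let $h_i(a)$ be the sum of $\tilde a$ along $\ell_i$. When $\tilde a$ has no flux, $h_1(a)=h_2(a)$.

Consider a $T$-round protocol that satisfies Definition 1 for all coalitions of size at most $t<n$. Put $\rho=T+\sigma$, and suppose that

$$2\rho+1<m\qquad\text{and}\qquad2(\rho+1)^d\le t.\tag{8}$$

The bit $h_i(Y)$ depends only on the coins in $\ell_i^\rho$. The sets $\ell_1^\rho$ and $\ell_2^\rho$ intersect exactly in $K=\{p,p'\}^\rho$, which has $2(\rho+1)^d\le t$ vertices.

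The coalition $K$ keeps its own coins, draws fresh coins for everyone else, reruns the protocol by itself, and evaluates $h_1$ on the result. Call this bit $g$. Given the coins of $K$, both $g$ and $h_1(Y)$ are independent of $h_2(Y)$, and they have the same law. Hence

$$\Pr[g=h_2(Y)]=\Pr[h_1(Y)=h_2(Y)]\ge\tfrac9{10}-\epsilon-o(1).$$

A simulated view gives no such advantage. Let $\phi$ be the indicator of $\{p\}^{\rho+1}$. The map $a\mapsto a+\nabla\phi$ preserves $\mu$. It changes only links whose owners are at distance exactly $\rho+1$ from $p$, and by (8) these owners are outside $K$. It flips $h_2$, since $\phi(p)\ne\phi(p')$. Thus $h_2(X)$ is uniform given $X_K$, and a guess computed from $\mathrm{Sim}_K(\psi_K,X_K)$ is correct with probability exactly $1/2$.

Testing whether $g=h_2$ takes one execution of the protocol and $\mathrm{poly}(n)$ further steps. Privacy therefore requires $9/10-\epsilon\le1/2+\epsilon$, that is, $\epsilon\ge1/5$. For smaller $\epsilon$, one of the inequalities in (8) must fail. As $t^{1/d}<m+1$, either failure gives

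$$T\ge t^{1/d}/2-\sigma-1.$$

For a matching protocol, take a $T_0$-round sampler from Section 4.1. As in **PrivateChain**, share the coins of each vertex over its ball of radius $\lceil t^{1/d}\rceil$, and compute each output by one call to Theorem 1. Each such ball has more than $t$ vertices, so the shares of any $t$ parties are uniform and independent of the sample. This takes $O(T_0+t^{1/d})$ rounds, and completes the proof of the following.

**Theorem 3** *Let $1\le t<n$ and $0<\epsilon<1/5$, and require $\epsilon$-privacy against all coalitions of at most $t$ vertices.*

*(a) The planar model can be sampled exactly in one round without privacy. A private sampler needs at least $t^{1/2}/2-1$ rounds, and $O(t^{1/2})$ rounds suffice.*

*(b) The positive model can be sampled within $\epsilon$ in $O(\log(n/\epsilon))$ rounds without privacy. A private sampler needs at least $t^{1/3}/2-O(\log n)$ rounds, and $O(t^{1/3}+\log(n/\epsilon))$ rounds suffice.*

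*The lower bounds are unconditional. The private protocols assume enhanced trapdoor permutations.*

Against all coalitions, then, no protocol for these models beats centralized computation by more than a constant factor in rounds.

The planar model also shows why Theorem 2 must include starting states of probability zero. The chain that visits each vertex and flips all incident links with probability $1/2$ has constant radius and no drift, and it is exactly mixed after one sweep from every start of positive probability.

Finally, take $d=3$ and $\lambda\ge0.9$ in (5). Each bit is then influenced by at most 12 others, each by at most $\frac12\ln(1/\lambda)$, so Dobrushin's condition holds and $O(\log(n/\epsilon))$ rounds suffice against all coalitions. Ordinary sampling of this network is thus fast for both small and large $\lambda$, while private sampling goes from logarithmic time to time proportional to the diameter.

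## Footnotes

¹ A footnote of [10] refers to an extended version that discusses the difficulty of resisting coalitions. We have not been able to consult it.

² Theorem 2(a) and the lower bounds of Theorem 3 also hold if the parties share a public setup string, independent of their potentials and coins. Include it in every view, and condition on it wherever the proofs condition on the coalition's coins. Correlated secret setup is excluded.

³ Work in the graph joining vertices at distance at most $s$. Among the available vertices, grow a ball until one more step would less than double its size; its radius is at most $\log_2n$. Make the ball a cluster of the current color, postpone its outer boundary to the next color, and repeat. Each color covers more than half of the vertices that remain.

⁴ If the required $k$ is at least $m$, one vertex can draw the whole sample and distribute it within the same bound. Each output takes finitely many values, so it can be approximated by a function of finitely many of the random bits in its ball, at an arbitrarily small cost in error.
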